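# Exact Validity and Minimax Power for Distributional Test-then-pool

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial with a small control arm can try to gain power by borrowing historical controls. Yang, Liu and Evans (2026) proposed a test-then-pool (TTP) procedure for distributional treatment effects, based on the maximum mean discrepancy (MMD). Their overall validity result is pointwise and asymptotic, their test misses some fixed alternatives, and their evidence for a power gain is empirical.

We give a TTP procedure that is valid at every sample size, for every historical distribution and equivalence radius, and is consistent against all alternatives. Our main result determines the best power that any valid test can obtain from historical controls of a given bias. For kernels of growing effective dimension, we find this minimax power with its exact constant and show that our procedure attains it. In that regime, with $m$ controls and $n$ treated units in fixed proportion to the historical sample, borrowing helps exactly when the bias is less than $n/(m+n)$ times the effect to be detected. For a fixed kernel, we prove a strict gain over the trial-only MMD test below the same threshold.

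## 1 Introduction

Randomized trials often have fewer controls than treated units, while controls from earlier studies are plentiful. The earlier population may differ from the current one. Test-then-pool procedures (Viele et al., 2014; Li et al., 2020) therefore first run a *fusion test* on the two control groups, and then run a *causality test* with or without the historical data.

Yang, Liu and Evans (2026), henceforth YLE, extended this approach from means to distributions. Their main results (Theorems 3.12 and 3.16, Corollaries 3.17 and 3.18) concern the asymptotic validity and consistency of the overall procedure. The distributions, the sample ratios and the equivalence radius are fixed, and consistency needs a geometric condition on the three arms. They leave decaying radii open and do not quantify the benefit of borrowing.

Other work addresses parts of this problem. Zhu, Yang and Wang (2025) obtain exact validity by repeating the borrowing decision inside a randomization test. When a uniformly most powerful test exists, valid borrowing cannot add power (Kopp-Schneider et al., 2020). Recent maximin results for mean effects accordingly assume a bound on the bias and need that bound for validity (Kimura and Tamano, 2026; Cui et al., 2026).

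For a distributional effect, a third sample can also indicate the *direction* of the effect. This mechanism underlies likelihood-free hypothesis testing (Gerber and Polyanskiy, 2024; Kumar et al., 2026) and testing with predictions (Kania et al., 2026). The closest power theory is that of Gerber et al. (2023), who treat MMD separation. With one sample of size $m$ and two reference samples of size $n\gg m$, they find an effective sample size of order $\sqrt{mn}$. Their bounds hold up to constant factors. Such bounds cannot decide whether borrowing helps when the three sample sizes are comparable, as they are in YLE.

Our contributions are as follows.

- **Validity and consistency** (Theorem 3.2). The overall level is at most $\alpha$ for all sample sizes, historical distributions and radii. The Type-II error decays exponentially at every alternative, uniformly in the historical distribution. This part combines known devices.
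- **Exact minimax power** (Theorem 3.4, the main result). We determine the optimal asymptotic power among all valid tests, and the pooling weight that attains it. The sample ratios may diverge.
- **A strict gain for fixed kernels** (Theorem 3.7). With fixed sample ratios, the procedure can be tuned to have higher worst-case local power than the trial-only MMD test.

Section 2 gives background and shows that the validity claim of YLE fails on the boundary of the equivalence region. Section 3 presents the method and its guarantees. Section 4 evaluates the gain in two designs, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background

We observe independent i.i.d. samples of sizes $m,\ell,n$ from the current control, historical control and treatment distributions $Q_c,Q_h,Q_t$. Their empirical distributions are $Q_c^m,Q_h^\ell,Q_t^n$. The null hypothesis is $\mathcal H_0:Q_c=Q_t$. A test is *valid* if it rejects with probability at most $\alpha$ whenever $Q_c=Q_t$, whatever $Q_h$ is.

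Put $L=m+n+\ell$ and
$$
\lambda=\frac n{m+n},\qquad N=\frac{mn}{m+n},\qquad M=\frac{\ell(m+n)}L,\qquad N_f=\frac{n(m+\ell)}L=N+M\lambda^2 .
$$
Thus $N$ and $N_f$ are the effective sample sizes without and with pooling. We write $\Phi$ for the standard normal distribution function and $z_a=\Phi^{-1}(a)$.

### 2.1 MMD and two-sample testing

Let $k$ be a measurable positive definite kernel with a separable reproducing kernel Hilbert space, and write $k_x=k(\cdot,x)$. Unless stated otherwise, $k(x,x)=1$. This covers normalized Gaussian, Matérn and inverse multiquadric kernels.

For $X\sim Q$, let $\xi_Q$ and $\Sigma_Q$ be the mean and covariance operator of $k_X$. The MMD is $D(Q,Q')=\|\xi_Q-\xi_{Q'}\|$ (Gretton et al., 2012). It is a metric when $k$ is characteristic. We write $\xi_c,\xi_h,\xi_t$ for the three embeddings, use hats for their empirical versions, and set
$$
D_t=D(Q_t,Q_c),\qquad D_h=D(Q_h,Q_c).
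$$

### 2.2 Existing distributional TTP

YLE use the equivalence test of Liu and Gandy (2026) with a radius $\theta$ and a level $\alpha_f$. It merges the controls when $\theta-D(Q_c^m,Q_h^\ell)$ exceeds the Efron bootstrap $(1-\alpha_f)$-quantile of $D(Q_c^m,Q_c)+D(Q_h^\ell,Q_h)$.

Without a merge, they run the usual MMD permutation test. After a merge, they form $Q_f^{m+\ell}=(mQ_c^m+\ell Q_h^\ell)/(m+\ell)$ and use one of two tests.

- *Partial permutation* calibrates $D^2(Q_f^{m+\ell},Q_t^n)$ by permuting only the trial observations.
- *Partial bootstrap* calibrates $\sqrt n\{D^2(Q_f^{m+\ell},Q_t^n)-D^2(Q_f^{m+\ell},Q_c^m)\}$ by resampling both trial arms from $Q_c^m$ and the historical arm from $Q_h^\ell$.

### 2.3 Warm-up: the boundary of the equivalence region

The current controls enter both stages, so calibrating each branch separately need not calibrate the whole procedure.

**Proposition 2.1.** *Let $d_k=\|k_1-k_0\|>0$, $0<\theta<d_k/2$ and $\alpha<1/2$. Take $Q_c=Q_t=\mathrm{Bernoulli}(1/2)$ and $Q_h=\mathrm{Bernoulli}(1/2+\theta/d_k)$. Let the sample sizes grow in fixed ratios and let the numbers of resamples tend to infinity. Then both versions of the YLE procedure have limiting rejection probability strictly greater than $\alpha$.*

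The proof is in Appendix B.1. Here $D_h=\theta$, so Corollary 3.17 of YLE must exclude this case. The conditional-level hypotheses of their Theorem 3.12 do not hold there.

## 3 Method

We make three changes. The fusion decision is repeated for every relabelling, as in Zhu et al. (2025). A small share $\eta$ of the level is reserved for the trial-only test, in the spirit of the two tests of Yi et al. (2023). Finally, the historical arm receives a weight that depends on a *bias tolerance* $\kappa\ge0$.

> **Algorithm 1 (Weighted equivalence TTP).**
>
> *Input:* the data; a fusion rule $\phi_f$; $\kappa\ge0$; levels $0<\eta<\alpha<1$; an integer $B$ with $(B+1)\min(\eta,\alpha-\eta)\ge1$.
>
> 1. Draw $B$ independent uniform relabellings of the $m+n$ trial observations. Let $b=0$ denote the observed labelling.
> 2. For $b=0,\dots,B$, apply $\phi_f$ to the controls of labelling $b$ and the historical sample. Set $S^b=T_r^b$ if it merges and $S^b=T_0^b$ otherwise, with $r$ and $T_r$ as in (1).
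> 3. Compute $\hat p=\#\{b:S^b\ge S^0\}/(B+1)$ and $\hat p_0=\#\{b:T_0^b\ge T_0^0\}/(B+1)$.
> 4. Reject $\mathcal H_0$, written $\phi_*=1$, if $\hat p\le\alpha-\eta$ or $\hat p_0\le\eta$.

### 3.1 Fusion test: MMD equivalence testing

We write $\phi_f=1$ for a merge. A randomized rule uses the same seed for all labellings. Validity and consistency will hold for every rule. The results on power gains use the following choice, which allows fixed and decaying radii.

**Assumption 3.1 (Fusion rule).** The rule $\phi_f$ is the equivalence test of Section 2.2, with $\alpha_f$ fixed and $\theta^2\min(m,n,\ell)\to\infty$.

### 3.2 Causality test: weighted partial permutation

Define
$$
Y=\sqrt N(\hat\xi_t-\hat\xi_c),\qquad V=\sqrt M\{\lambda\hat\xi_t+(1-\lambda)\hat\xi_c-\hat\xi_h\}.
$$
Relabelling leaves $V$ unchanged. When $Q_h=Q_c$, its mean points along the treatment effect. Our statistic is
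$$
T_r=\|Y\|^2+2r\langle Y,V\rangle,\qquad r=u\sqrt{M/N},\qquad u=(1-\kappa)_+\lambda. \tag{1}
$$
Since $T_r=\|Y+rV\|^2-r^2\|V\|^2$, it orders the labellings in the same way as
$$
D^2\big((1-\omega)Q_c^m+\omega Q_h^\ell,\;Q_t^n\big),\qquad \omega=\frac{Mu}{N+M\lambda u}.
$$
At $\kappa=0$ this gives the YLE weight $\omega=\ell/(m+\ell)$. For $\kappa\ge1$ it gives no borrowing.

### 3.3 The overall procedure

**Theorem 3.2 (Validity and consistency).** *Suppose only that $k(x,x)\le1$. For all $m,n,\ell$, all $Q_h$, all $\kappa$ and every fusion rule, Algorithm 1 satisfies:*

1. *If $Q_c=Q_t$, then $\Pr(\phi_*=1)\le\alpha$.*
2. *For all $Q_c,Q_t$,*
$$
\Pr(\phi_*=0)\le\frac3\eta\exp\Big\{-\frac12\Big(\frac25\sqrt N D_t-1\Big)_+^2\Big\}.
$$

The proof is in Appendix B.2. Every bounded characteristic kernel, after rescaling, thus gives consistency against all alternatives when $N\to\infty$ and $\log(1/\eta)=o(N)$.

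We now ask how much power the historical sample can supply. Define
$$
\boxed{\,N_\kappa=\sqrt{N^2+2N(N_f-N)(1-\kappa)_+^2}\,}\tag{2}
$$
and note that $N\le N_\kappa\le N_f$.

Fix $\alpha$ and $\kappa$. Consider a sequence of problems in which the sample sizes, the kernel and a reference distribution $P$ may all vary. The procedure does not know $P$. Put
$$
\sigma=\|\Sigma_P\|_{\rm HS},\qquad s=\sup_x\mathbb E_{X\sim P}|k(x,X)|.
$$
Then $\sigma^2\le\mathbb E\,k(X,X')^2\le s\le1$ for independent $X,X'\sim P$. Schur's test gives $\|\Sigma_P\|_{\rm op}\le s$.

We measure power over the alternatives
$$
\mathcal A(\epsilon,\kappa)=\{(Q_c,Q_t,Q_h)\in\mathcal Q^3:\ D_t\ge\epsilon,\ D_h\le\kappa\lambda\epsilon\},
$$
where
$$
\mathcal Q=\{Q:\ \|\Sigma_Q-\Sigma_P\|_{\rm HS}\le\delta\sigma,\ \|\Sigma_Q\|_{\rm op}\le4s\}.
$$
For $\delta\le1$, this neighbourhood contains every $Q$ with $|dQ/dP-1|\le\delta$; see (A.4).

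**Assumption 3.3 (Growing effective dimension).**
$$
\frac{sN_f}{\sigma N_\kappa}\to0,\qquad \frac{s\log^2L}{N\sigma^3}\to0,\qquad \delta\to0,\qquad\frac{\delta^2N\sigma}{\log L}\to\infty .
$$
If $\kappa=1$, we also require $N_f=O(N)$.

The first two conditions imply $s/\sigma\to0$ and $N\sigma/\log^2L\to\infty$, so a suitable $\delta$ exists. Section 3.4 verifies them for Gaussian kernels.

**Theorem 3.4 (Exact minimax power).** *Suppose Assumption 3.3 holds and*
$$
\frac{N_\kappa\epsilon^2}{\sqrt2\,\sigma}\to\mu\in(0,\infty).
$$

1. *Under Assumption 3.1, if $B\to\infty$ and $\eta\to\eta_\infty\in[0,\alpha)$, then*
$$
\liminf\ \inf_{\mathcal A(\epsilon,\kappa)}\Pr(\phi_*=1)\ge\Phi(\mu-z_{1-\alpha+\eta_\infty}).
$$
2. *Every sequence of valid tests $\phi$, possibly randomized and depending on $P$, satisfies*
$$
\limsup\ \inf_{\mathcal A(\epsilon,\kappa)}\Pr(\phi=1)\le\Phi(\mu-z_{1-\alpha}).
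$$

*In particular, Algorithm 1 with $\eta\to0$ is asymptotically minimax.*

The two parts are proved in Appendices B.3 and B.4. The theorem is a three-sample counterpart of the sharp Gaussian asymptotics in nonparametric signal detection (Ermakov, 1990; Ingster and Suslina, 2003).

**Remark 3.5 (When borrowing helps).** Applying part 2 with $\ell=1$ and $\kappa=2$ shows that every valid trial-only test obeys the same bound with $N$ in place of $N_\kappa$. Borrowing therefore divides the smallest detectable squared MMD by exactly $N_\kappa/N$. With fixed sample ratios, this factor exceeds one if and only if $\kappa<1$. That is, the allowed bias must be below $n\epsilon/(m+n)$.

**Remark 3.6 (The cost of validity).** With identical control distributions, $N_0^2=N_f^2-(N_f-N)^2$. Even then, a valid test falls short of the pooled sample size $N_f$.

The next result keeps the kernel fixed, as YLE do.

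**Theorem 3.7 (Strict gain for a fixed kernel).** *Fix $k$ and $P$ with $\Sigma_P\ne0$, the ratios $m/n$ and $\ell/n$, and constants $e>0$ and $\kappa<1$. Put $\epsilon=e/\sqrt N$. Define $\mathcal A(\epsilon,\kappa)$ using $\mathcal Q=\{Q:|dQ/dP-1|\le\delta\}$, where $\delta\to0$ and $\sqrt n\,\delta\to\infty$. Suppose Assumption 3.1 holds, $B\to\infty$ and $\eta\to0$.*

*There is $\kappa_1\in(\kappa,1)$ such that Algorithm 1, run with any fixed tolerance $\tilde\kappa\in(\kappa_1,1)$, satisfies*
$$
\liminf\ \inf_{\mathcal A(\epsilon,\kappa)}\Pr(\phi_*=1)\;>\;\limsup\ \inf_{\mathcal A(\epsilon,\kappa)}\Pr(\hat p_0\le\alpha).
$$

The right side is the worst-case power of the trial-only MMD permutation test at the full level $\alpha$. The proof is in Appendix B.5.

### 3.4 Choosing the kernel and bandwidth

Let $k(x,x')=\exp(-\|x-x'\|^2/2\zeta^2)$ on $\mathbb R^d$, let $P$ have a fixed bounded density $f$, and let $\zeta\to0$. Then $s\le\|f\|_\infty(2\pi)^{d/2}\zeta^d$ and
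$$
\sigma^2=\mathbb E\,k(X,X')^2+O(s^2)\sim\pi^{d/2}\zeta^d\int f^2 .
$$
For $\kappa<1$ we have $N_\kappa\asymp\sqrt{NN_f}$. The first two conditions of Assumption 3.3 then become
$$
\frac{\log^4L}{N^2}\ll\zeta^d\ll\frac N{N_f}.
$$
With fixed ratios, this covers every bandwidth $\zeta=N^{-a}$ with $0<a<2/d$. It also covers unbalanced designs. For example, $n=\ell=m^2$ and $\zeta^d=m^{-3/2}$ give $N\sim m$ and $N_0\sim m^{3/2}$.

### 3.5 Choosing the equivalence radius and the bias tolerance

Neither parameter affects validity. Every radius satisfying Assumption 3.1 gives the same minimax power, because the controls are then merged with probability tending to one on $\mathcal A(\epsilon,\kappa)$. The tolerance determines the gain. If $\epsilon$ is the smallest effect of interest and the anticipated bias is at most $\epsilon_h$, the minimax choice is $\kappa=\epsilon_h/(\lambda\epsilon)$.

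## 4 Numerical illustration

We compare the optimal weight with the full pooling weight of YLE, in the regime of Theorem 3.4 with fixed ratios. Take $D_t=\epsilon$ and $\xi_h-\xi_c=\kappa\lambda(\xi_t-\xi_c)$. By Lemma A.2, their partial permutation test has power $\Phi\{\widetilde N_\kappa\epsilon^2/(\sqrt2\sigma)-z_{1-\alpha}\}+o(1)$, where
$$
\widetilde N_\kappa=\frac{N^2+2N(N_f-N)(1-\kappa)}{N_0}.
$$
Cauchy–Schwarz gives $\widetilde N_\kappa<N_\kappa$ for every $\kappa>0$. The table evaluates these formulas; it is not a simulation. The first design has the sample ratios of YLE's synthetic experiments.

| $m:n:\ell$ | Quantity | $\kappa=0$ | $\kappa=0.5$ | $\kappa=1$ | $\kappa=1.5$ |
|---|---|---|---|---|---|
| $1:2:2$ | $N_\kappa/N$ | 1.61 | 1.18 | 1 | 1 |
| | $\widetilde N_\kappa/N$ | 1.61 | 1.12 | 0.62 | 0.12 |
| $1:10:10$ | $N_\kappa/N$ | 3.24 | 1.84 | 1 | 1 |
| | $\widetilde N_\kappa/N$ | 3.24 | 1.78 | 0.31 | −1.16 |

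A value below one is a loss relative to the trial alone. A negative value means power below $\alpha$.

## 5 Discussion

Historical controls can increase the power of a distributional test without any assumption on them being needed for validity. Formula (2) gives the exact size of the increase.

Some questions remain. For a fixed kernel we prove a strict gain but do not identify the minimax power. The optimal weight depends on $\kappa$, and we do not determine the cost of adapting to it. Finally, Algorithm 1 does not use the partial bootstrap, so we do not settle YLE's question about that calibration when $Q_h=Q_c$.

## Appendix A Auxiliary results

List the observations as $X_1,\dots,X_L$. Let $\xi_i$ and $\Sigma_i$ be the mean and covariance of $k_{X_i}$. Put $\varphi_i=k_{X_i}-\xi_i$, so that $\|\varphi_i\|\le2$. The letter $C$ denotes constants that do not change along the sequence of problems. In Lemmas A.1 and A.3 they are universal.

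Write $Y=\sum_ip_ik_{X_i}$ and $V=\sum_iq_ik_{X_i}$. On the control, treatment and historical arms respectively,
$$
p_i=-\frac{\sqrt N}m,\ \frac{\sqrt N}n,\ 0,\qquad\qquad q_i=\frac{\sqrt M}{m+n},\ \frac{\sqrt M}{m+n},\ -\frac{\sqrt M}\ell .
$$
The vectors $p,q$ are orthonormal, and each has zero sum. The means of $Y$ and $V$ are
$$
y=\sqrt N(\xi_t-\xi_c),\qquad v=\sqrt M\{\lambda(\xi_t-\xi_c)-(\xi_h-\xi_c)\}.
$$
A relabelling replaces $p$ by a rearrangement $p'$ of its trial coordinates. Put $\rho=\langle p',p\rangle$. For a uniform relabelling, $\mathbb E\rho^2=1/(m+n-1)$. The same holds for the inner product of two independent rearrangements.

Throughout, $r=u\sqrt{M/N}$ for some $u\in[0,\lambda]$, and
$$
\Gamma^2=1+2r^2,\qquad\Delta=\|y\|^2+2r\langle y,v\rangle,\qquad \max(|p_i|,\,r|q_i|)\le N^{-1/2}.\tag{A.1}
$$
If $u=(1-\kappa)_+\lambda$, then $N\Gamma=N_\kappa$. If also $D_h\le\kappa\lambda D_t$, then
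$$
r\langle y,v\rangle\ge r^2\|y\|^2,\qquad\Delta\ge\Gamma N_\kappa D_t^2,\qquad r\|v\|\le2r\sqrt{N_f}\,D_t.\tag{A.2}
$$

We use two further facts. First, let $a(B+1)\ge1$. The event $\hat p>a$ requires at least $\lfloor a(B+1)\rfloor\ge a(B+1)/2$ indices $b\ge1$ with $S^b\ge S^0$. For any event $E$ independent of the relabellings, Markov's inequality gives
$$
\Pr(\hat p>a,\ E)\le\frac2a\Pr(S^1\ge S^0,\ E).\tag{A.3}
$$
The same bound holds for $\hat p_0$, with $T_0$ in place of $S$.

Second, if $|dQ/dP-1|\le\delta\le1$, then
$$
(1-\delta)\Sigma_P\preceq\Sigma_Q\preceq(1+\delta)\Sigma_P,\qquad\|\Sigma_Q-\Sigma_P\|_{\rm HS}\le\delta\|\Sigma_P\|_{\rm HS}.\tag{A.4}
$$
The operator bounds follow from $\operatorname{Var}_Qf=\min_t\mathbb E_Q(f-t)^2$. The norm bound follows from $\operatorname{tr}\{(\delta\Sigma_P-A)(\delta\Sigma_P+A)\}\ge0$ with $A=\Sigma_Q-\Sigma_P$.

### A.1 Expansion of the statistic

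**Lemma A.1.** *Suppose $\|\Sigma_i\|_{\rm HS}\le\bar\sigma$ and $\|\Sigma_i\|_{\rm op}\le\bar s$ for all $i$. Fix a relabelling and put $a=p'p'^\top+r(p'q^\top+qp'^\top)$. The relabelled statistic equals*
$$
T_r'=1-\|\xi_c\|^2+\Delta'+W'+R',
$$
*where $\Delta'=\rho^2\|y\|^2+2r\rho\langle y,v\rangle$ and $W'=\sum_{i\ne j}a_{ij}\langle\varphi_i,\varphi_j\rangle$. Moreover,*
$$
\mathbb EW'^2\le2\Gamma^2\bar\sigma^2,\qquad\mathbb ER'^2\le C\{\bar s(\Gamma^2\|y\|^2+r^2\|v\|^2)+D_t^2+\bar s/N\}.
$$

*Proof.* From (A.1) and $\sum_i|p_i|=2\sqrt N$ we obtain
$$
\operatorname{tr}a=1,\quad\|a\|_F=\Gamma,\quad|a_{ij}|\le\frac3N,\quad\sum_ja_{ij}^2\le\frac{4\Gamma^2}N,\quad\sum_i|a_{ii}|\le1+\frac{4uM}{m+n}\le5.\tag{A.5}
$$
On trial coordinates, $\xi_i=\lambda\xi_t+(1-\lambda)\xi_c+p_iy$. Hence $\sum_ip_i'\xi_i=\rho y$. Since $k(x,x)=1$, we also have $\|\varphi_i\|^2=1-\|\xi_i\|^2-2\langle\varphi_i,\xi_i\rangle$.

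Expanding $T_r'=\sum_{i,j}a_{ij}\langle\xi_i+\varphi_i,\xi_j+\varphi_j\rangle$ gives the identity, with
$$
R'=2\sum_i\langle\varphi_i,(p_i'+rq_i)\rho y+rp_i'v\rangle+\sum_ia_{ii}(\|\xi_c\|^2-\|\xi_i\|^2)-2\sum_ia_{ii}\langle\varphi_i,\xi_i\rangle .
$$
The first term is centred, with variance at most $8\bar s(\Gamma^2\|y\|^2+r^2\|v\|^2)$. The second is at most $10D_t$ in absolute value, because $a_{ii}=0$ on historical coordinates. The third is centred, with variance at most $60\bar s/N$. Finally, $\mathbb EW'^2=2\sum_{i\ne j}a_{ij}^2\operatorname{tr}(\Sigma_i\Sigma_j)\le2\Gamma^2\bar\sigma^2$. ∎

### A.2 Normal approximation

We use Proposition 3.2 of de Jong (1987). Let $W=\sum_{i<j}W_{ij}$, where $W_{ij}=W_{ji}$ is a function of the independent variables $X_i,X_j$ and has zero conditional mean given either one. Suppose that the three sums over distinct indices
$$
\sum\mathbb EW_{ij}^4,\qquad\sum\mathbb EW_{ij}^2W_{ik}^2,\qquad\sum|\mathbb EW_{ij}W_{jk}W_{kl}W_{li}|
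$$
are $o\{(\operatorname{Var}W)^2\}$. Then $W/\sqrt{\operatorname{Var}W}\rightsquigarrow\mathcal N(0,1)$.

**Lemma A.2.** *In the setting of Theorem 3.4, take any sequence of triples in $\mathcal Q^3$ with $D_t=O(\epsilon)$ and $D_h=O(\lambda\epsilon)$, and any $u\in[0,\lambda]$. Put $\tau=\sqrt2\,\Gamma\sigma$. Then*
$$
(T_r-1+\|\xi_c\|^2-\Delta)/\tau\rightsquigarrow\mathcal N(0,1).
$$
*If $B\to\infty$, the permutation p-value based on $T_r$ equals $1-\Phi\{(T_r-1+\|\xi_c\|^2)/\tau\}+o_P(1)$.*

*Proof.* We have $\|y\|^2+\|v\|^2=O(N_f\epsilon^2)$ and $\epsilon^2\asymp\sigma/N_\kappa$. Lemma A.1 gives, uniformly over relabellings,
$$
\frac{\mathbb ER'^2}{\tau^2}\le C\Big\{\frac{sN_f}{\sigma N_\kappa}+\frac1{N_\kappa\sigma}+\frac s{N\sigma^2}\Big\}\to0 .
$$

Take two deterministic relabellings with $\varrho=\langle p',p''\rangle\to0$. Their coefficient matrices satisfy $\langle a',a''\rangle_F=\varrho^2+2r^2\varrho=o(\Gamma^2)$. For fixed $t_1,t_2$ with $t_1^2+t_2^2=1$, put $A=(t_1a'+t_2a'')/\Gamma$. By (A.5),
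$$
\sum_{i\ne j}A_{ij}^2\to1,\qquad|A_{ij}|\le C/N,\qquad\sum_jA_{ij}^2\le C/N .
$$
Let $H_{ij}=\langle\varphi_i,\varphi_j\rangle$. Since $\operatorname{tr}(\Sigma_i\Sigma_j)=\sigma^2\{1+O(\delta)\}$, the variance of $\sum_{i\ne j}A_{ij}H_{ij}$ is $2\sigma^2\{1+o(1)\}$. For distinct indices,
$$
\mathbb EH_{ij}^4\le C\sigma^2,\qquad
\mathbb EH_{ij}^2H_{ik}^2=\mathbb E\langle\varphi_i,\Sigma_j\varphi_i\rangle\langle\varphi_i,\Sigma_k\varphi_i\rangle\le Cs\sigma^2,
$$
$$
|\mathbb EH_{ij}H_{jk}H_{kl}H_{li}|=|\operatorname{tr}(\Sigma_i\Sigma_j\Sigma_k\Sigma_l)|\le Cs^2\sigma^2 .
$$
Also $\sum|A_{ij}A_{jk}A_{kl}A_{li}|\le\|A\|_F^4$. De Jong's three sums are therefore $O(\sigma^2/N^2)$, $O(s\sigma^2/N)$ and $O(s^2\sigma^2)$. Each is $o(\sigma^4)$.

By Cramér–Wold, $(W',W'')/\tau\rightsquigarrow\mathcal N(0,I_2)$. The same calculation for the observed labelling alone proves the first claim.

For a uniform relabelling, $|\Delta'|/\tau\le C|\rho|\sqrt{NN_f}/N_\kappa$. This has second moment $O(1/N)$, since $N_f\le n$. For two independent relabellings, $\varrho\to0$ in probability. Thus the variables $(T_r^b-1+\|\xi_c\|^2)/\tau$ for $b=1,2$ converge jointly to independent standard normals.

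As in Hoeffding (1952), Chebyshev's inequality now shows that their empirical distribution function over $b=1,\dots,B$ converges to $\Phi$ in probability. By monotonicity the convergence is uniform. This proves the second claim. ∎

### A.3 Power with merged samples

The next bound handles large signals. In the balanced-reference case with $\kappa<1$, its leading terms have the order found by Gerber et al. (2023) for likelihood-free testing.

**Lemma A.3.** *Suppose the covariance bounds of Lemma A.1 hold, $D_t>0$ and $D_h\le\kappa\lambda D_t$. Then Algorithm 1 with tolerance $\kappa$ satisfies*
$$
\Pr(\phi_*=0)\le\Pr(\phi_f=0)+\frac C{\alpha-\eta}\Big\{\frac{\bar\sigma^2}{N_\kappa^2D_t^4}+\frac{\bar sN_f+1}{N_\kappa^2D_t^2}+\frac1{m+n}\Big\}.
$$

*Proof.* We may assume $\bar s\le\bar\sigma$ and $N_\kappa D_t\ge1$. The event $|\rho|>1/2$ has probability at most $4/(m+n-1)$. Outside it, (A.2) shows that the terms $\Delta'$ of $T_r^1$ and $T_0^1$ are both at most $\Delta/2$.

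If the observed samples are merged, $S^1\ge S^0$ then requires $|W'+R'|\ge\Delta/4$ for one of $T_r^0$, $T_r^1$, $T_0^1$. By Lemma A.1, (A.2) and $\bar s/N\le\bar\sigma^2+N^{-2}$, each of these three errors has second moment at most
$$
C(\Gamma^2\bar\sigma^2+\Gamma^2\bar sN_fD_t^2+D_t^2+N^{-2}).
$$
Apply Markov's inequality with $\Delta\ge\Gamma N_\kappa D_t^2$. The last term contributes $C(N_\kappa D_t)^{-4}\le C(N_\kappa D_t)^{-2}$. Now use (A.3) with $E=\{\phi_f=1\}$. ∎

**Lemma A.4.** *Under Assumption 3.1, if $D_h=O(N^{-1/2})$, the observed samples are merged with probability tending to one. If also $D_t=O(N^{-1/2})$, then $\hat p$ differs by $o_P(1)$ from the permutation p-value based on $T_r$.*

*Proof.* Each bootstrap replicate has conditional mean at most $m^{-1/2}+\ell^{-1/2}$. By Markov's inequality, the fusion critical value is $O_P(m^{-1/2}+\ell^{-1/2})$.

The empirical MMD between the two control arms has mean at most $D_h+m^{-1/2}+\ell^{-1/2}$. For relabelled data, add $D_t$ to this bound. Under the respective hypotheses these quantities are $o(\theta)$. So a merge has probability tending to one, and the fraction of unmerged relabellings is $o_P(1)$. ∎

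## Appendix B Main proofs

### B.1 Proof of Proposition 2.1

On $\{0,1\}$, the MMD is $d_k$ times the absolute difference of means. The three centred sample means, multiplied by $\sqrt n$, converge to independent nondegenerate normals $Z_c,Z_t,Z_h$. Let $Z$ be $Z_c-Z_t$ divided by its standard deviation. The bootstrap and permutation central limit theorems for means give the following limiting decisions.

- The fusion test merges when $Z_c-Z_h>q_\infty$, where $q_\infty$ is the $(1-\alpha_f)$-quantile of $|Z_c|+|Z_h|$.
- The unmerged test rejects when $|Z|>z_{1-\alpha/2}$.
- Either merged test rejects when $Z>z_{1-\alpha}$.

For the last item, note that the historical mean exceeds the trial mean by a fixed amount. Each merged statistic is then, to first order, a positive multiple of the control mean minus the treatment mean. For partial permutation, this holds after removing a term invariant under relabelling. The resampled statistics have the same expansions.

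The function $g(z)=\Pr(Z_c-Z_h>q_\infty\mid Z=z)$ is strictly increasing. The limiting rejection probability minus $\alpha$ is
$$
\mathbb E\big[g(Z)\mathbf 1\{z_{1-\alpha}<Z\le z_{1-\alpha/2}\}\big]-\mathbb E\big[g(Z)\mathbf 1\{Z<-z_{1-\alpha/2}\}\big].
$$
Both events have probability $\alpha/2$, and the first lies to the right of the second. The difference is therefore positive. ∎

### B.2 Proof of Theorem 3.2

Under $\mathcal H_0$, condition on the historical sample and the fusion seed. The $B+1$ labelled data sets are exchangeable, and the same function is applied to each. Thus $\Pr(\hat p\le\alpha-\eta)\le\alpha-\eta$ and $\Pr(\hat p_0\le\eta)\le\eta$. This proves part 1.

For part 2, we may assume $x=\frac25\|y\|-1>0$. The variable $\|Y-y\|$ has mean at most one and bounded differences $2|p_i|$. McDiarmid's inequality gives
$$
\Pr\{\|Y\|\le\tfrac32(1+x)\}\le\Pr(\|Y-y\|\ge1+x)\le e^{-x^2/2}.
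$$

Given the data, $\pm\sqrt N\,Y^1$ is a sum of $\min(m,n)\le2N$ draws without replacement from the empirically centred trial features. Sampling with replacement increases the expectation of any convex function of this sum (Hoeffding, 1963, Theorem 4, whose proof applies to vectors).

With replacement, the corresponding norm has mean at most $\sqrt2$ and bounded differences $2/\sqrt N$. Hence the conditional moment generating function of $\|Y^1\|$ is at most $\exp(\sqrt2\,t+t^2)$ for $t>0$. It follows that
$$
\Pr\{\|Y^1\|\ge\sqrt2(1+x)\}\le e^{-x^2/2}.
$$
Applying (A.3) with $E=\{\|Y\|>\frac32(1+x)\}$ gives $\Pr(\hat p_0>\eta)\le(1+2/\eta)e^{-x^2/2}$. ∎

### B.3 Proof of Theorem 3.4, part 1

Take any sequence in $\mathcal A(\epsilon,\kappa)$. By passing to subsequences, we may assume that $N_\kappa D_t^2/\sigma$ either diverges or stays bounded. Note that $\epsilon=O(N^{-1/2})$.

If it diverges, apply Lemma A.3 with $\bar\sigma=2\sigma$ and $\bar s=4s$. Every term tends to zero, by Assumption 3.3 and Lemma A.4. So the power tends to one.

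If it stays bounded, Lemmas A.2 and A.4 give
$$
\Pr(\hat p\le\alpha-\eta)=\Phi(\Delta/\tau-z_{1-\alpha+\eta_\infty})+o(1).
$$
By (A.2), $\Delta/\tau\ge N_\kappa\epsilon^2/(\sqrt2\sigma)\to\mu$. ∎

### B.4 Proof of Theorem 3.4, part 2

We construct null and alternative mixtures whose likelihood ratio is asymptotically an increasing function of $T_r$. The priors are weighted to cancel the normalizing constants of an exponential family. This device goes back to Kiefer and Schwartz (1965).

Fix a small $\iota>0$ and put
$$
\epsilon'=(1+\iota)\epsilon,\qquad\kappa'=\min\{\kappa(1+\iota)^{-2},1\},\qquad c=\epsilon'^2/\sigma^2,\qquad b=16\sqrt{c\log L}.
$$
In this proof, $u=(1-\kappa')\lambda$, and $r,\Gamma,\tau$ correspond to this $u$. Since $c\asymp1/(N_\kappa\sigma)$, Assumption 3.3 gives
$$
csN_f\to0,\qquad b=o(\delta),\qquad b^2\sqrt s=o(\epsilon),\qquad\epsilon=o(\sigma).\tag{B.1}
$$

**Step 1: a finite support.** Eventually $\delta\sigma\ge1/L$ and $s\ge\sigma^2\ge L^{-2}$. Let $P'$ be the empirical measure of $L^5$ independent draws from $P$, and let $\Sigma'=\Sigma_{P'}$. Then
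$$
\mathbb E\|\Sigma'-\Sigma_P\|_{\rm HS}\le3L^{-5/2}=o(\delta\sigma).
$$
Condition on each draw in turn and apply Hoeffding's inequality. Except with probability $L^5\exp\{-(L^5-1)s^2/2\}\to0$, we have $\mathbb E_{P'}|k(x,X)|\le2s$ at every support point $x$.

Fix a realization with this property and with $\|\Sigma'-\Sigma_P\|_{\rm HS}\le\delta\sigma/2$. From now on $x$ ranges over its support. Put $\psi_x=k_x-\xi_{P'}$. Then
$$
\|\psi_x\|\le2,\qquad\|\Sigma'\|_{\rm op}\le2s,\qquad\mathbb E_{P'}|\langle\psi_X,\psi_x\rangle|\le8s.\tag{B.2}
$$

Let $\mathcal E$ be the finite-dimensional span of the $\psi_x$. Define $|w|_\infty=\max_x|\langle w,\psi_x\rangle|$ and $K=\{w\in\mathcal E:|w|_\infty\le b\}$. For a standard Gaussian vector $G$ in $\mathcal E$,
$$
\Pr(|\sqrt c\,G|_\infty>b/2)\le2L^5e^{-b^2/(32c)}=2L^{-3}.\tag{B.3}
$$

**Step 2: exponential tilts.** Let
$$
P_w(dx)=\exp\{\langle w,\psi_x\rangle-\Lambda(w)\}P'(dx),
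$$
where $\Lambda$ normalizes. For $w\in K$ and $|t|\le2$, we have $|dP_{tw}/dP'-1|\le C|t|b$. By (A.4) and (B.1), eventually all these distributions lie in $\mathcal Q$.

The derivative of $\xi_{P_{tw}}$ in $t$ is $\Sigma_{P_{tw}}w$. For a unit vector $f$, the variable $\langle f,\psi_X\rangle$ is centred under $P'$ and has mean absolute value at most $\sqrt{2s}$. Also $|\langle w,\psi_X\rangle|\le b$. Their covariance therefore changes by at most $Cb^2\sqrt s$ when $P'$ is replaced by $P_{tw}$. Integrating and using (B.1), we get
$$
\xi_{P_{tw}}-\xi_{P_{t'w}}=(t-t')\{\Sigma'w+o(\epsilon)\},\tag{B.4}
$$
uniformly over $w\in K$ and $|t|,|t'|\le2$.

**Step 3: the mixtures.** Set $g^0=\sqrt N\,rq$ and $g^1=\sqrt N(p+rq)$. Then $|g_i^j|\le2$ and $\|g^j\|^2\le N_f$. In model $j\in\{0,1\}$, draw $w$ with density proportional to
$$
\mathbf 1_K(w)\exp\Big\{-\frac{\|w\|^2}{2c}+\sum_i\Lambda(g_i^jw)\Big\}.
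$$
Given $w$, draw $X_i\sim P_{g_i^jw}$ independently. Let $\mathbb P_j$ be the law of the data.

The vector $g^0$ is constant over the trial, so model 0 is a mixture of nulls. In model 1, the values on the three arms satisfy
$$
g_t^1-g_c^1=1,\qquad g_h^1-g_c^1=\lambda-u=\kappa'\lambda.\tag{B.5}
$$

Put $U_j=\sum_ig_i^j\psi_{X_i}$. Then $U_0=\sqrt N\,rV$ and $U_1=\sqrt N(Y+rV)$, so
$$
\|U_1\|^2-\|U_0\|^2=NT_r.\tag{B.6}
$$
Completing the square shows that the density of $\mathbb P_j$ with respect to $(P')^{\otimes L}$ is proportional to
$$
\exp(c\|U_j\|^2/2)\,{\Pr}_G(cU_j+\sqrt c\,G\in K).\tag{B.7}
$$
The posterior law of $w$ is $\mathcal N(cU_j,cI)$ conditioned on $K$.

**Step 4: the truncation is negligible.** Fix $w\in K$, a model $j$, an index $j'\in\{0,1\}$ and a support point $x$. The variable $c\langle U_{j'},\psi_x\rangle$ is a sum of independent terms bounded by $8c$. By (B.2) and the density bound in Step 2, the absolute value of its mean is at most
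$$
Ccbs\sum_i|g_i^jg_i^{j'}|\le CcsN_f\,b=o(b).
$$
Its variance is at most $Cc^2sN_f=o(c)$. Bernstein's inequality bounds the probability that its absolute value exceeds $b/2$ by
$$
2\exp\Big\{-\frac{b^2}{o(c)+Ccb}\Big\}=o(L^{-5}).
$$
Hence the event $\mathcal B=\{|cU_0|_\infty\le b/2,\ |cU_1|_\infty\le b/2\}$ has probability tending to one in both models. On $\mathcal B$, the last factor in (B.7) is at least $1-2L^{-3}$, by (B.3). This has two consequences.

(a) The law $\mathbb P_j$ is within $o(1)$ in total variation of the law $\widetilde{\mathbb P}_j$ with density proportional to $\mathbf 1_{\mathcal B}\exp(c\|U_j\|^2/2)$. By (B.6), $d\widetilde{\mathbb P}_1/d\widetilde{\mathbb P}_0\propto\exp(cNT_r/2)$.

(b) In model $j$, the law of $w-cU_j$ is within $o(1)$ in total variation of the law of $\sqrt c\,G$.

**Step 5: the size of the perturbation.** The variable $\|\Sigma'G\|^2$ has mean $\sigma^2\{1+o(1)\}$ and variance $O(s^2\sigma^2)=o(\sigma^4)$. By (b),
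$$
\|\Sigma'(w-cU_j)\|=\epsilon'\{1+o_P(1)\}.
$$
Given $w$, (B.4) yields $\|\mathbb E(U_j\mid w)\|\le N_f\{\|\Sigma'w\|+o(\epsilon)\}$. Moreover,
$$
\mathbb E\big[\|\Sigma'\{U_j-\mathbb E(U_j\mid w)\}\|^2\,\big|\,w\big]=\sum_i(g_i^j)^2\operatorname{tr}(\Sigma'\Sigma_i\Sigma')\le CsN_f\sigma^2 .
$$
Since $csN_f\to0$, it follows that $\|c\Sigma'U_j\|\le o(1)\|\Sigma'w\|+o_P(\epsilon)$. Therefore, in both models,
$$
\|\Sigma'w\|=\epsilon'\{1+o_P(1)\}.\tag{B.8}
$$

In model 1, (B.4), (B.5) and (B.8) give $D_t=\epsilon'\{1+o_P(1)\}$ and $D_h=\kappa'\lambda\epsilon'\{1+o_P(1)\}$. Since $\kappa'\epsilon'\le\kappa\epsilon/(1+\iota)$, the triple lies in $\mathcal A(\epsilon,\kappa)$ with probability tending to one. In this model,
$$
y=\sqrt N\{\Sigma'w+o(\epsilon)\},\qquad v=\sqrt M\lambda\{(1-\kappa')\Sigma'w+o(\epsilon)\}.
$$
Either $r=0$ or $1-\kappa'$ is a positive constant. In both cases $\Delta=N\Gamma^2\epsilon'^2\{1+o_P(1)\}$.

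In model 0, $D_t=\Delta=0$ and $D_h=u\epsilon'\{1+o_P(1)\}$. In both models, $\|\xi_c\|^2=\|\xi_{P'}\|^2+O_P(\epsilon)$, and $\epsilon=o(\tau)$.

**Step 6: Neyman–Pearson.** Put $Z=(T_r-1+\|\xi_{P'}\|^2)/\tau$ and $\mu'=N_{\kappa'}\epsilon'^2/(\sqrt2\sigma)$. The sequence $\mu'$ is bounded, and $\limsup\mu'\to\mu$ as $\iota\downarrow0$. There are three cases.

- If $\kappa<1$, then $1\le N_{\kappa'}/N_\kappa\le(1-\kappa')/(1-\kappa)$.
- If $\kappa>1$, then $N_{\kappa'}=N_\kappa$ for small $\iota$.
- If $\kappa=1$, the claim follows from (2) and $N_f=O(N)$.

Apply Lemma A.2 conditionally on $w$, on the event $\|\Sigma'w\|\le2\epsilon'$. The lemma holds along every admissible sequence, so it holds uniformly in such $w$. With Step 5, this gives
$$
Z\rightsquigarrow\mathcal N(0,1)\ \text{ under }\mathbb P_0,\qquad Z-\mu'\rightsquigarrow\mathcal N(0,1)\ \text{ under }\mathbb P_1 .
$$

Let $\phi$ be valid and fix $a\in(\alpha,1)$. By (a), $\{Z>z_{1-a}\}$ is a likelihood ratio test of $\widetilde{\mathbb P}_0$ against $\widetilde{\mathbb P}_1$. Its size tends to $a$, so it eventually exceeds the size of $\phi$. The Neyman–Pearson lemma yields
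$$
\inf_{\mathcal A(\epsilon,\kappa)}\Pr(\phi=1)\le\mathbb P_1(\phi=1)+o(1)\le\Phi(\mu'-z_{1-a})+o(1).
$$
Take the upper limit, then let $a\downarrow\alpha$ and $\iota\downarrow0$. ∎

### B.5 Proof of Theorem 3.7

**Step 1: Gaussian estimates.** Let $G\sim\mathcal N(0,\Sigma_P)$. Its support is the closure $\mathcal E$ of the range of $\Sigma_P$. Under the stated alternatives, $Y$, $V$ and their means lie in $\mathcal E$ almost surely.

Put $F(a,t)=\Pr(\|a+G\|\le t)$. This function is positive on $\mathcal E\times(0,\infty)$. It is jointly log-concave, because Gaussian measures are log-concave (Borell, 1974). In particular, it is locally Lipschitz in $t$, and hence continuous in $a$. Define $t_0$ and $\beta>0$ by
$$
F(0,t_0)=1-\alpha,\qquad\beta=\sup\{F(a,t_0):a\in\mathcal E,\ \|a\|\ge e\}.
$$

Apply the Poisson representation of the noncentral chi-squared law in an eigenbasis of $\Sigma_P$. It gives
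$$
\|a+G\|^2\overset d=\|G\|^2+J_a,
$$
where $J_a\ge0$ is independent of $G$, has mean $\|a\|^2$, and has variance $4\langle a,\Sigma_Pa\rangle\le4\|a\|^2$.

By Paley–Zygmund, $\Pr(J_a\ge e^2/2)$ is bounded away from zero for $\|a\|\ge e$. Since $\Pr(t_0^2-e^2/2<\|G\|^2\le t_0^2)>0$, we get $\beta<1-\alpha$.

The representation and local Lipschitz continuity also give $F(a,t)\ge F(0,t)-C\|a\|^2$ for $t\in[t_0,t_0+1]$. Since $F(0,\cdot)$ is log-concave and strictly increasing,
$$
F(a,t_0+h)\ge1-\alpha+h/C-C\|a\|^2\qquad(0\le h\le1).\tag{B.9}
$$

Choose $d\in(0,t_0)$ with $\beta'=F(0,t_0-d)>\beta$. For $x>0$, the point $(a,t_0)$ is the average of $((1+x)a,\,t_0+xd)$ and $(0,\,t_0-d)$ with weights $1/(1+x)$ and $x/(1+x)$. Log-concavity gives
$$
F((1+x)a,\,t_0+xd)\le\beta(\beta/\beta')^x\qquad(\|a\|\ge e).\tag{B.10}
$$

**Step 2: weak limits.** Along alternatives with $\|y\|$ bounded, $(Y-y,\,V-v,\,Y^1,\,Y^2)$ converges to four independent copies of $G$. Indeed, the four coefficient vectors are asymptotically orthonormal with uniformly vanishing entries, and $\rho y\to0$ in probability. Lindeberg's theorem gives the finite-dimensional limits, and $\Sigma_i\preceq2\Sigma_P$ gives tightness.

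As in Lemma A.2, the empirical law of $Y^1,\dots,Y^B$ therefore converges in probability to the law of $G$, in the Prokhorov metric.

Now take $Q_c=Q_h=P$ and $(dQ_t/dP)(x)=1+\langle w,k_x-\xi_P\rangle/\sqrt N$, with $w$ fixed and $\|\Sigma_Pw\|\ge e$. This triple is eventually in $\mathcal A(\epsilon,\kappa)$. The trial-only Type-II error tends to $F(\Sigma_Pw,t_0)$. The vectors $\Sigma_Pw$ are dense in the set defining $\beta$, so
$$
\liminf\ \sup_{\mathcal A(\epsilon,\kappa)}\Pr(\hat p_0>\alpha)\ge\beta .
$$

**Step 3: the gain.** Put $r_1=\lambda\sqrt{M/N}$, which is constant. The algorithm uses $r=(1-\tilde\kappa)r_1$, and $r\downarrow0$ as $\tilde\kappa\uparrow1$.

By Lemmas A.3 and A.4, there is $R_0$, independent of $\tilde\kappa\in(\kappa,1)$, such that the Type-II error is at most $\beta/2+o(1)$ when $\|y\|>R_0$. It remains to treat $e\le\|y\|\le R_0$.

Here $\|v-r_1y\|\le\kappa r_1e$, so $v$ is bounded. Put $x=rr_1(1-\kappa)/2$. For small $r$,
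$$
\|y+rv\|\ge(1+2x)e\ge(1+x)e\sqrt{1+r^2}.\tag{B.11}
$$
McDiarmid's inequality gives $\Pr(\|V\|>r^{-1/4})=o(r)$ as $r\downarrow0$, uniformly in the sample size and the alternative.

On $\{\|V\|\le r^{-1/4}\}$, (B.9) gives
$$
F(rV,\,t_0+xd/3)\ge1-\alpha+\frac{xd}{3C}-Cr^{3/2}.
$$
For small fixed $r$, the right side is a constant greater than $1-\alpha$. By Step 2 and Lemma A.4, outside an event of vanishing probability, the algorithm rejects whenever $\|V\|\le r^{-1/4}$ and $\|Y+rV\|>t_0+xd/2$.

Finally, $Y+rV-(y+rv)\rightsquigarrow\sqrt{1+r^2}\,G$. By (B.10) and (B.11), the upper limit of the Type-II error is at most
$$
\beta(\beta/\beta')^x+o(r).
$$
Since $\beta<\beta'$ and $x$ is a positive multiple of $r$, this is less than $\beta$ for all small $r>0$. The bound does not depend on the sequence of alternatives, which completes the proof. ∎
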